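# Worst-case Bahadur efficiency of $k$-sample tests based on maximum mean discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized maximum mean discrepancy test compares $k$ distributions through a weighted sum of their squared pairwise discrepancies. We determine the fraction of the optimal Bahadur exponent that it retains in the worst case. The kernel may be tuned to the alternative, and the critical value may be any function of the pooled sample that controls the level over the whole null hypothesis. For balanced samples this fraction is $(1+o(1))(\log_2k)/k$ as $k\to\infty$, and other nonnegative weights do not change its order. If the sum may be replaced by any nondecreasing function of the pairwise discrepancies, computed with a common kernel, the exact order for balanced samples becomes $(\log k)/\sqrt k$. Sums of unsquared discrepancies reach this order. The unfavourable alternatives are supported on at most $k$ points.

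## 1 Introduction

Several tests for the equality of $k$ distributions are assembled from two-sample distances. Balogoun, Nkiet and Ogouyandjou (2018) defined the generalized maximum mean discrepancy (GMMD) through a weighted sum of the squared maximum mean discrepancies (MMD) of Gretton et al (2012). They derived the null limit of its estimator and reported simulations favourable to the resulting test. Rizzo and Székely (2010) had used a similar sum of energy distances, and Kim (2021) proved that the largest pairwise MMD gives a minimax rate optimal test against sparse alternatives separated in MMD. For two samples, Zhu et al (2021) showed that MMD tests have the optimal type II error exponent at a fixed level. Bahadur's criterion, which fixes the power and lets the level tend to zero, is a different requirement. Ramdas (2026) attains its optimum for two samples by betting, whereas quadratic statistics can fall short of it. The closest results to ours are those of Hoeffding (1965), Quine and Robinson (1985) and Harremoës and Vajda (2008), who showed that Pearson's statistic is inferior to the likelihood ratio in large deviations, increasingly so as the number of cells grows. However, Pearson's statistic corresponds to one particular kernel, and these results leave open whether a better kernel removes the loss.

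We show that it does for two balanced samples, but that with many samples no kernel does. In the worst case, the balanced GMMD test with the best kernel needs about $k/\log_2k$ times as many observations as the multinomial likelihood ratio test. The best monotone combination of the pairwise discrepancies reduces this factor to the order $\sqrt k/\log k$, and no further. In these statements the sample size tends to infinity first, and the level is controlled over all null distributions. As with Pearson's statistic, the loss comes from fluctuations concentrated on a few cells. The new difficulties are to produce such a fluctuation for every kernel, and to find a matching kernel for every alternative. Section 2 fixes the notation, and Section 3 defines the efficiency and reduces its study to deterministic problems. The GMMD test is treated in Section 4 and monotone tests in Section 5.

## 2 Notation and preliminaries

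Let $\mathcal X$ be an infinite Hausdorff space with its Borel $\sigma$-field. We observe independent i.i.d. samples of sizes $n_1,\dots,n_k$ from $\mathbf P=(\mathbb P_1,\dots,\mathbb P_k)$, put $n=\sum_jn_j$, and test $\mathscr H_0:\mathbb P_1=\dots=\mathbb P_k$. As in Balogoun et al (2018), we assume:

$(\mathscr A_1)$: each kernel $K$ is symmetric, positive semi-definite, measurable and bounded;

$(\mathscr A_2)$: $n_j/n\to\rho_j\in(0,1)$ for every $j$.

The design is *balanced* if $\rho_j=1/k$ for all $j$. Let $\Phi$ be the feature map of $K$ and $m_j$ the mean element of $\mathbb P_j$. Put
$$\Gamma_{j\ell}(\mathbf P)=\|m_j-m_\ell\|^2,\qquad v_j(\mathbf P)=\Big\|m_j-\sum_\ell\rho_\ell m_\ell\Big\|.$$
The unbiased estimator $\widehat\Gamma_{j\ell}$ is the average of
$$\big\langle\Phi(X^{(j)}_i)-\Phi(X^{(\ell)}_r),\ \Phi(X^{(j)}_{i'})-\Phi(X^{(\ell)}_{r'})\big\rangle$$
over $i\ne i'$ and $r\neq r'$. It is linear in $K$, is unchanged by a translation of $\Phi$, and differs from the plug-in estimator by $O(\|K\|_\infty/n)$. We use only these properties, so the results also hold for plug-in estimators. The GMMD statistic $\widehat T_n=\sum_j\sum_{\ell\ne j}(n_\ell/n)\widehat\Gamma_{j\ell}$ estimates
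$$\sum_j\sum_{\ell\ne j}\rho_\ell\,\Gamma_{j\ell}(\mathbf P)=\sum_j(1+k\rho_j)\,v_j(\mathbf P)^2.\tag{1}$$

The mixture and the information of $\mathbf P$ are
$$\overline{\mathbb P}=\sum_j\rho_j\mathbb P_j,\qquad I(\mathbf P)=\sum_j\rho_j\,\mathrm{KL}(\mathbb P_j\,\|\,\overline{\mathbb P}).$$
Recall that $I(\mathbf P)$ is the supremum of its values over finite partitions of $\mathcal X$. A partition into $q$ cells turns the data into a $k\times q$ table $N$. We write $I(N)$ for the information of its empirical distributions, with weights $n_j/n$. The entropy bounds on multinomial coefficients (Cover and Thomas, 2006, Theorem 11.1.3) give two facts. Under $\mathscr H_0$,
$$\Pr\big(I(N)>\gamma\mid\text{column totals}\big)\le(n+1)^{(k+1)q}e^{-n\gamma}.\tag{2}$$
If the common distribution of the samples is the pooled empirical distribution of a given table $N'$, then
$$\Pr(N=N')\ge(n+1)^{-kq}e^{-nI(N')}.\tag{3}$$

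We will often use the convex function
$$\phi(t)=(1+t)\log(1+t)-t=t^2\int_0^1\frac{1-u}{1+ut}\,du,\qquad t\ge-1.$$
The ratio $\phi(t)/t^2$ is decreasing, is at most $1$, and is at least $1/3$ on $[-1,1]$. Also $\phi(t)+\phi(-t)\ge t^2$ on $[-1,1]$. For $t>0$, the ratio $\phi(t)/t$ is increasing and lies between $\frac12\log(1+t)$ and $\log(1+t)$. It is equivalent to $\log t$ at infinity.

Finally, $|\cdot|$ is the Euclidean norm, $(e_i)$ is the canonical basis, and $\|z\|_\Lambda^2=z^\top\Lambda z$ for a positive semi-definite matrix $\Lambda$.

## 3 The worst-case efficiency of a class of tests

**Definition 1.** A sequence of tests *attains the exponent* $\gamma\ge0$ at $\mathbf P$ if its level over the whole of $\mathscr H_0$ is at most $e^{-n\gamma}$ for large $n$, and its power at $\mathbf P$ tends to $1$. For a class $\mathscr C$ of tests, let $\gamma_{\mathscr C}(\mathbf P)$ be the supremum of the exponents attained within $\mathscr C$, and put
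$$\mathrm{eff}(\mathscr C)=\inf_{\mathbf P:\,I(\mathbf P)>0}\ \frac{\gamma_{\mathscr C}(\mathbf P)}{I(\mathbf P)}.$$

No test attains more than $I(\mathbf P)$, by Stein's lemma with the null distribution $\overline{\mathbb P}$ (see Bahadur, 1971). By (2), every smaller exponent is attained by the multinomial likelihood ratio test, which rejects for large $I(N)$, on a sufficiently fine partition. The exponent $\gamma$ corresponds to about $\gamma^{-1}\log(1/\alpha)$ observations at a small level $\alpha$. Thus $1/\mathrm{eff}(\mathscr C)$ is a worst-case ratio of sample sizes.

Let $\widehat L_r$ be the sum of the $r$ largest among the $k$ numbers $\sum_{\ell\ne j}(\widehat\Gamma_{j\ell})_+^{1/2}$, $1\le j\le k$. We consider four classes:

- $\mathscr G$: reject when $\widehat T_n>c$.
- $\mathscr W$: reject when $\sum_{j<\ell}w_{j\ell}\widehat\Gamma_{j\ell}>c$, where the $w_{j\ell}\ge0$ sum to $1$.
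- $\mathscr L$: reject when $\widehat L_r>c_r$ for some $r\in\{1,\dots,k\}$.
- $\mathscr M$: reject when $F\big((\widehat\Gamma_{j\ell})_{j<\ell}\big)>c$, where $F$ is nondecreasing in each argument.

Clearly $\mathscr G\subset\mathscr W\subset\mathscr M$ and $\mathscr L\subset\mathscr M$. The same kernel is used for all pairs. The kernel, the weights, $F$ and the critical values may depend on $n$ and on the pooled sample with its labels erased. This covers deterministic and permutation critical values, as well as bandwidths selected from the pooled data. Since $\gamma_{\mathscr C}(\mathbf P)$ is a supremum at fixed $\mathbf P$, all these choices may also be tuned to the alternative.

### 3.1 Attaining an exponent

**Lemma 1.** *Fix a finite partition whose cells have positive $\overline{\mathbb P}$-measure, and a kernel depending only on the cells. Let $F$ be continuous and let $F_n\to F$ uniformly on bounded sets. Suppose that $F(\Gamma(\mathbf Q))<F(\Gamma(\mathbf P))$ for every $\mathbf Q$ on the cells with $\overline{\mathbb Q}=\overline{\mathbb P}$ and $I(\mathbf Q)\le\gamma$. Then the permutation test based on $F_n(\widehat\Gamma)$ attains every exponent $\gamma'<\gamma$ at $\mathbf P$.*

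*Proof.* Let $b_n$ be the largest value of the statistic over tables with the observed margins and $I(N)\le\gamma$. By (2), the permutation critical value at level $e^{-n\gamma'}$ is at most $b_n$ for large $n$. Almost surely, every limit point of these tables, after normalizing the rows, belongs to the compact set of $\mathbf Q$ in the statement. Hence $\limsup b_n<F(\Gamma(\mathbf P))$, while the observed statistic converges to $F(\Gamma(\mathbf P))$. $\square$

By passing to fine partitions, we may therefore prove lower bounds on the efficiency as if $\mathcal X$ were finite and $\mu=\overline{\mathbb P}$ positive. In that setting we write $h_j=d\mathbb P_j/d\mu-1$. The next lemma applies regularized whitening, as in Harchaoui et al (2008), to features chosen according to the alternative.

**Lemma 2.** *Let the design be balanced, let $\psi:\mathcal X\to\mathbb R^k$ satisfy $|\psi|\le R$, and let $\tau>0$. Put*
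$$\Sigma=\int\psi\psi^\top d\mu,\qquad K(x,y)=\psi(x)^\top(\mathrm{Id}+\Sigma/\tau)^{-1}\psi(y).$$
*Then*
$$\int h_j\psi_j\,d\mu\le(1+\Sigma_{jj}/\tau)^{1/2}\,v_j(\mathbf P).\tag{4}$$
*If $t,u>0$, $\overline{\mathbb Q}=\mu$ and $kI(\mathbf Q)\le u\,\phi(t)/t$, there are numbers $v_j',v_j''\ge0$ with*
$$v_j(\mathbf Q)\le v_j'+v_j'',\qquad\sum_jv_j'\le Ru,\qquad\sum_j(v_j'')^2\le\tau tu.\tag{5}$$

*Proof.* Put $\Psi=(\mathrm{Id}+\Sigma/\tau)^{-1/2}\psi$ and $g_j=d\mathbb Q_j/d\mu-1$. Then $v_j(\mathbf Q)=|\int g_j\Psi\,d\mu|$, and likewise for $\mathbf P$. Since $\psi_j=\langle\Psi,(\mathrm{Id}+\Sigma/\tau)^{1/2}e_j\rangle$, the Cauchy–Schwarz inequality gives (4).

We have $|\Psi|\le R$ and $\int\Psi\Psi^\top d\mu\preceq\tau\,\mathrm{Id}$. So the first inequality in (5) holds with
$$v_j'=R\int_{g_j>t}g_j\,d\mu,\qquad(v_j'')^2=\tau\int_{g_j\le t}g_j^2\,d\mu.$$
Now $g\le t\phi(g)/\phi(t)$ for $g>t$, and $g^2\le t^2\phi(g)/\phi(t)$ for $g\le t$. Since $\sum_j\int\phi(g_j)\,d\mu=kI(\mathbf Q)$, the other two inequalities follow. $\square$

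### 3.2 Excluding an exponent

Call a $k\times M$ matrix $G$, with rows $G_j\in\mathbb R^M$, *admissible* if its entries are at least $-1$ and $\sum_j\rho_jG_j=0$. Admissible matrices form a compact convex set, on which we define the convex function
$$J(G)=\sum_j\rho_j\sum_i\phi(G_{ji}).$$

**Lemma 3.** *Let $H\ne0$ be admissible and let $\beta>0$. Suppose that for every positive semi-definite $\Lambda\neq0$ there is an admissible $G$ with $J(G)\le\beta$ and*
$$\|G_j-G_\ell\|_\Lambda>\|H_j-H_\ell\|_\Lambda\quad\text{for all }j\ne\ell.\tag{6}$$
*Then $\mathrm{eff}(\mathscr M)\le\beta/J(H)$. The same bound holds for $\mathscr G$ when (6) is replaced by*
$$\sum_j(1+k\rho_j)\|G_j\|_\Lambda^2>\sum_j(1+k\rho_j)\|H_j\|_\Lambda^2.\tag{7}$$
*It holds for $\mathscr W$ when, for every $\Lambda\ne0$ and every $w$, some admissible $G$ with $J(G)\le\beta$ satisfies*
$$\sum_{j<\ell}w_{j\ell}\|G_j-G_\ell\|^2_\Lambda>\sum_{j<\ell}w_{j\ell}\|H_j-H_\ell\|^2_\Lambda.\tag{8}$$

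*Proof.* Take distinct points $x_0,\dots,x_M$ and a small $\theta>0$. For admissible $G$, define $\mathbf P^G$ by $\mathbb P_j^G(x_i)=\theta(1+G_{ji})$ for $i\ge1$, with the remaining mass at $x_0$. The mixture does not depend on $G$. Uniformly in $G$,
$$I(\mathbf P^G)=\theta J(G)+O(\theta^2),$$
because the relative deviations at $x_0$ are $O(\theta)$. Moreover, $\Gamma_{j\ell}(\mathbf P^G)=\theta^2\|G_j-G_\ell\|_\Lambda^2$ when $\Lambda$ is the Gram matrix of the vectors $\Phi(x_i)-\Phi(x_0)$.

Suppose that tests in $\mathscr M$ attain $\gamma$ at $\mathbf P^H$. On data in $\{x_0,\dots,x_M\}$, their decisions depend only on the table. Since the power tends to $1$, there are rejected tables $N_n$ whose normalized rows converge to $\mathbf P^H$. Write the Gram matrix used for $N_n$ as $t_n\Lambda_n$, with $t_n\ge0$, $\Lambda_n\succeq0$ and $\operatorname{tr}\Lambda_n=1$. Pass to a subsequence along which $\Lambda_n\to\Lambda$, and choose $G$ for this $\Lambda$. Multiplying $G$ by a number slightly below $1$, we may assume that its entries exceed $-1$.

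The matrix with entries $n\rho_j(\mathbb P^G_j(x_i)-\mathbb P^H_j(x_i))$ has zero margins. Round its entries outside the last row and column, and complete it to an integer matrix with zero margins. This changes each entry by $O(1)$. Adding the result to $N_n$ gives a matrix $N_n'$ whose normalized rows converge to $\mathbf P^G$, so $N_n'$ is a nonnegative table for large $n$.

The two tables have the same pooled sample, hence the same kernel, function $F$ and critical value. Their statistics $\widehat\Gamma_{j\ell}$ are respectively
$$t_n\big(\theta^2\|H_j-H_\ell\|^2_\Lambda+o(1)\big)\quad\text{and}\quad t_n\big(\theta^2\|G_j-G_\ell\|^2_\Lambda+o(1)\big).$$
By (6), $N_n'$ is also rejected for large $n$. Then (3) gives $\gamma\le I(\mathbf P^G)\le\theta\beta+O(\theta^2)$. Divide by $I(\mathbf P^H)$ and let $\theta\to0$.

The proof for $\mathscr G$ is the same, using (1). For $\mathscr W$, choose the subsequence so that the weights also converge. $\square$

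Our alternatives come from the following matrix. Let $k'$ be the largest order of a Hadamard matrix not exceeding $k$. The orders $2^a12^b$ all exist and $\log12/\log2$ is irrational, so $k'>k/2$ and $k'/k\to1$. Take a Hadamard matrix of order $k'$ whose first column consists of ones, delete that column, and append $k-k'$ zero rows. With $M=k'-1$, the resulting $k\times M$ matrix $E$ satisfies
$$\sum_jE_j=0,\qquad\sum_jE_jE_j^\top=k'\,\mathrm{Id}.\tag{9}$$

## 4 Efficiency of the GMMD test

**Theorem 1.** *Assume $(\mathscr A_1)$ and $(\mathscr A_2)$. The following hold as $k\to\infty$, with $o(1)$ depending only on $k$.*

1. *For the balanced design, $\mathrm{eff}(\mathscr G)=(1+o(1))\dfrac{\log_2k}{k}$.*
2. *For the balanced design, $\mathrm{eff}(\mathscr W)\le(4+o(1))\dfrac{\log k}k$.*
3. *For every design, $\mathrm{eff}(\mathscr G)\le(48+o(1))\dfrac{\log k}k$.*

*Proof.* We begin with the upper bounds. Given $\Lambda\ne0$, let $\lambda=\Lambda_{ii}>0$ be its largest diagonal entry. By (9),
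$$\sum_j\|E_j\|_\Lambda^2=k'\operatorname{tr}\Lambda\le k(k-1)\lambda.\tag{10}$$
Choose $j_0$ with $\rho_{j_0}=\rho_*:=\min_j\rho_j$. Let $G$ vanish outside column $i$, and put
$$G_{j_0i}=k-1,\qquad G_{ji}=-\frac{(k-1)\rho_*}{1-\rho_*}\in[-1,0]\quad(j\ne j_0).$$
This matrix is admissible, and
$$J(G)=\sum_j\rho_j(1+G_{ji})\log(1+G_{ji})\le\rho_*k\log k.$$

In the balanced case, $\sum_j\|G_j\|^2_\Lambda=k(k-1)\lambda$. So (7) holds for $H=\delta E$ whenever $0<\delta<1$. As $\delta\to1$, $J(\delta E)\to k'M(\log2)/k$, and Lemma 3 gives
$$\mathrm{eff}(\mathscr G)\le\frac{k\log_2k}{k'(k'-1)}.\tag{11}$$

For assertion 2, take $H=E/\sqrt2$, so that $J(H)\ge k'M/(4k)$. Let $w_j$ be the total weight of the pairs containing $j$, and choose $j_0$ to maximize $w_j$. The left side of (8) equals $w_{j_0}k^2\lambda$. The right side is at most $2\sum_jw_j\|H_j\|_\Lambda^2\le w_{j_0}k(k-1)\lambda$. Hence $\mathrm{eff}(\mathscr W)\le4k\log k/(k'M)$.

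For assertion 3, put
$$H_j^0=\tfrac14(\rho_*/\rho_j)^{1/2}E_j,\qquad\overline H=\sum_j\rho_jH_j^0,\qquad H_j=H_j^0-\overline H.$$
The entries of $H$ lie in $[-\frac12,\frac12]$. Using $\|\overline H\|_\Lambda^2\le\sum_j\rho_j\|H_j^0\|_\Lambda^2$, $k\rho_*\le1$ and (10), we obtain
$$\sum_j(1+k\rho_j)\|H_j\|_\Lambda^2\le\sum_j(2+6k\rho_j)\|H^0_j\|_\Lambda^2\le\tfrac12k(k-1)\lambda.$$
The left side of (7) exceeds $(k-1)^2\lambda$, so (7) holds. By (9), $|\overline H|^2\le\rho_*k'/16$, whence
$$J(H)\ge\tfrac13\Big(\sum_j\rho_j|H_j^0|^2-|\overline H|^2\Big)\ge\frac{\rho_*k'(M-1)}{48}.$$
Lemma 3 gives assertion 3.

We turn to the lower bound in assertion 1, in the finite setting of Section 3.1. Put
$$h=(h_1,\dots,h_k),\qquad s=|h|^2/k,\qquad B_1=\int s\,d\mu,\qquad B_2=\int\min(\sqrt s,2s)\,d\mu.$$
By (1), the population statistic is $2\sum_jv_j^2$. We try two kernels.

The first is $K(x,y)=\mathbf 1\{x=y\}/\mu(x)$, for which $\sum_jv_j(\mathbf P)^2=kB_1$. If $\overline{\mathbb Q}=\mu$, then $g_j=d\mathbb Q_j/d\mu-1\le k$, so
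$$\sum_jv_j(\mathbf Q)^2=\sum_j\int g_j^2\,d\mu\le\frac{k^2}{\phi(k)}\,kI(\mathbf Q).$$
Lemma 1 yields
$$\gamma_{\mathscr G}(\mathbf P)\ge\frac{\phi(k)}{k^2}B_1=(1-o(1))\frac{\log k}kB_1.\tag{12}$$

The second kernel is that of Lemma 2 with
$$\psi=\frac h{\max(|h|,\sqrt k/2)},\qquad R=1,\qquad\tau=\frac{2B_2}{\varepsilon k},\qquad\varepsilon=\frac1{\log k},$$
where $k$ is large enough that $\varepsilon<1/2$. Here $\sum_j\int h_j\psi_j\,d\mu=\sqrt kB_2$ and $\operatorname{tr}\Sigma=\int\min(1,4s)\,d\mu\le2B_2$. Summing (4) and applying the Cauchy–Schwarz inequality gives
$$\sum_jv_j(\mathbf P)^2\ge B_2^2/(1+\varepsilon).$$
Take $t=\varepsilon^3k/2$ and $u=(1-2\varepsilon)B_2$. For every $\mathbf Q$ to which (5) applies,
$$\Big(\sum_jv_j(\mathbf Q)^2\Big)^{1/2}\le u+\sqrt{\tau tu}\le(1-\varepsilon)B_2<\frac{B_2}{\sqrt{1+\varepsilon}}.$$
Lemma 1 now yields
$$\gamma_{\mathscr G}(\mathbf P)\ge\frac{u\phi(t)}{kt}=(1-o(1))\frac{\log k}kB_2.\tag{13}$$

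It remains to show that
$$I(\mathbf P)\le(\log2)\max(B_1,B_2).\tag{14}$$
Jensen's inequality, with weights $(1+h_j)/k$, gives $I(\mathbf P)\le\int\log(1+s)\,d\mu$. Put $a=1-\log2$, $b=2\log2-1$ and $f(y)=ay^2+by-\log(1+y^2)$. Then
$$f(0)=f(1)=0,\qquad(1+y^2)f'(y)=(y-1)(2ay^2+y-b).$$
The quadratic factor has exactly one positive root, which lies in $(0,1)$. Hence $f\ge0$ on $[0,\infty)$. Since also $a+2b>1$, we get
$$\log(1+s)\le as+b\min(\sqrt s,2s).$$
As $a+b=\log2$, this proves (14). Together, (12)–(14) complete the proof. $\square$

**Remark 1.** The bound (11) holds for every $k\ge2$. When $k$ is a Hadamard order it reads $\mathrm{eff}(\mathscr G)\le(\log_2k)/(k-1)$, which is $4/15$ for $k=16$ and below $1/10$ for $k=64$.

**Remark 2.** For two balanced samples, $\mathrm{eff}(\mathscr G)=1$. Indeed, $g_2=-g_1$, so $I(\mathbf Q)$ is an even convex function of $g_1$. For $\gamma<I(\mathbf P)$, its sublevel set at $\gamma$ is compact, convex and symmetric, and does not contain $h_1$. By separation, some function $f$ satisfies $|\int g_1f\,d\mu|<\int h_1f\,d\mu$ on that set. Lemma 1 then applies to the kernel $f(x)f(y)$.

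## 5 Efficiency of monotone tests

To handle $\mathscr M$, we must dominate all the pairwise distances simultaneously, for an arbitrary kernel. We will copy $E$ in the directions to which the kernel gives most weight, and then separate the rows by adding nine positive spikes to each. The main constraint is that the entries must remain at least $-1$.

### 5.1 Dominating all pairwise discrepancies

The first lemma is a regularized form of the coherence-reducing reweighting of Cohen et al (2015).

**Lemma 4.** *Let $\Lambda$ be positive definite and indexed by a finite set $A$. Let $d>0$ and $0<\eta\le1$ satisfy $\eta|A|>2d$. Then there exist:*

- *a set $A'\subset A$ with $|A'|\le d/\eta$;*
- *a diagonal matrix $\Omega$ with diagonal entries in $(0,1]$, equal to $1$ outside $A'$;*
- *a matrix $S$ with $0\prec S\preceq\mathrm{Id}$, $\operatorname{tr}S=d$ and $S_{ii}\le\eta$ for all $i$;*
- *a matrix $U$ and a number $\kappa>0$,*

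*such that, for every $z$,*
$$\|\Omega z-Uz\|_\Lambda=\kappa\|z\|_S,\qquad|Uz|\le\|z\|_S,\qquad|Uz|_\infty\le\sqrt\eta\,\|z\|_S.\tag{15}$$

*Proof.* For $\zeta\in\mathbb R$ and $y\in[0,\infty)^A$, put $\Omega=\operatorname{diag}(e^{-y_i/2})$ and
$$\Theta(\zeta,y)=\log\det(\mathrm{Id}+e^\zeta\Omega\Lambda\Omega)+\eta\sum_iy_i-d\zeta.$$
Choose $0<\varepsilon\le1$ with $\Lambda\succeq\varepsilon\,\mathrm{Id}$. The first term is at least $\sum_i(\zeta-y_i)_++|A|\log\varepsilon$. Since $(\zeta-y_i)_+\ge\frac\eta2(\zeta_+-y_i)$,
$$\Theta\ge\tfrac12\eta|A|\zeta_+-d\zeta+\tfrac12\eta\sum_iy_i+|A|\log\varepsilon.$$
Thus $\Theta$ is coercive and has a minimizer. At that point put $S=\mathrm{Id}-(\mathrm{Id}+e^\zeta\Omega\Lambda\Omega)^{-1}$. We have $\partial_\zeta\Theta=\operatorname{tr}S-d$ and $\partial_{y_i}\Theta=\eta-S_{ii}$. Hence $\operatorname{tr}S=d$ and $S_{ii}\le\eta$, with equality on $A'=\{i:y_i>0\}$. In particular $|A'|\le d/\eta$.

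Let $U_0=\mathrm{Id}-(\mathrm{Id}-S)^{1/2}$ and $U=\Omega U_0$. Then $\Omega-U=\Omega(\mathrm{Id}-S)^{1/2}$, which gives the equality in (15) with $\kappa=e^{-\zeta/2}$. The inequalities follow from $0\preceq U_0^2\preceq U_0\preceq S$ and $(U_0z)_i^2\le(U_0)_{ii}\,z^\top U_0z$. $\square$

**Lemma 5.** *There are absolute constants $k_0$ and $C$ with the following property. For the balanced design with $k\ge k_0$, and every positive semi-definite $M\times M$ matrix $\Lambda$, some admissible $G$ satisfies*
$$J(G)\le C\sqrt k\log k,\qquad\|E_j-E_\ell\|_\Lambda\le1260\,\|G_j-G_\ell\|_\Lambda\quad\text{for all }j,\ell.$$

*Proof.* By compactness of the admissible set, it suffices to treat positive definite $\Lambda$. Throughout, $k$ is large and the implied constants are absolute.

*Step 1: an approximate copy of $E$.* Put $d=k^{1/8}$, $\eta_1=k^{-5/8}$ and $\eta_2=k^{-3/8}$. Apply Lemma 4 on $A_1=\{1,\dots,M\}$ with $(d,\eta_1)$, and enlarge the resulting set $A'$ to a set $A_2\subset A_1$ of size $\lfloor k^{3/4}\rfloor$. Apply it again to the principal submatrix on $A_2$ with $(d,\eta_2)$, obtaining $A_3\subset A_2$ with $|A_3|\le\sqrt k$. Denote the other objects by $\Omega_a,S_a,U_a,\kappa_a$ for $a=1,2$. Vectors indexed by subsets of $A_1$ are extended by zero.

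Write $E_j=z_{j1}+z_{j2}+z_{j3}$, with the three parts supported on $A_1\setminus A_2$, $A_2\setminus A_3$ and $A_3$. For $a=1,2$ we have $\Omega_az_{ja}=z_{ja}$, and (9) gives
$$\sum_j\|z_{ja}\|^2_{S_a}\le kd.\tag{16}$$
Define
$$(Z_{ja},\sigma_{ja})=\begin{cases}(U_az_{ja},\ \|z_{ja}\|_{S_a})&\text{if }\|z_{ja}\|_{S_a}^2\le1/\eta_a,\\(z_{ja},\ 0)&\text{otherwise.}\end{cases}$$
In both cases $|Z_{ja}|_\infty\le1$ and $\|z_{ja}-Z_{ja}\|_\Lambda=\kappa_a\sigma_{ja}$, by (15). The second case occurs for at most $kd\eta_a$ rows, so
$$\sum_j|Z_{ja}|^2\le kd+kd\eta_a|A_a|\le2k^{3/2}.$$
Put $Z_j=Z_{j1}+Z_{j2}+z_{j3}$ and $\delta_j=\max_a\kappa_a\sigma_{ja}$. Then
$$|Z_j|_\infty\le3,\qquad\sum_j|Z_j|^2=O(k^{3/2}),\qquad\|E_j-Z_j\|_\Lambda\le2\delta_j.\tag{17}$$
Let $a(j)$ attain the maximum defining $\delta_j$, and put $\sigma_j=\sigma_{j,a(j)}$. Relabel the rows so that $\delta_1\le\dots\le\delta_k$.

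*Step 2: separating the rows.* We define vectors $\xi_j$ and $Y_j$ successively. At step $j$, write $a=a(j)$, $S=S_a$ and $u_i=e_i/\sqrt{S_{ii}}$, so that $\|u_i\|_S=1$. Call $i\in A_a$ *available* if
$$S_{ii}\ge\frac d{2k}\qquad\text{and}\qquad\sum_{\ell<j,\ a(\ell)=a}\xi_{\ell i}\le k.$$
We claim that there is a set $D$ of nine available indices for which
$$\xi_j=\sigma_j\sum_{i\in D}u_i,\qquad Y_j=Z_j+\Omega_a\xi_j-U_a\xi_j$$
satisfy
$$\|Y_j-Y_\ell\|_\Lambda\ge\delta_j/2\quad\text{for all }\ell<j.\tag{18}$$

Give the index $i$ the weight $S_{ii}$, so that the total weight is $d$. The indices failing the first condition have total weight at most $d/2$. Let $O$ be the set of those failing the second. By (16),
$$k\sum_{i\in O}\sqrt{S_{ii}}\le9\sum_{\ell<j,\ a(\ell)=a}\sigma_\ell\le9k\sqrt d.$$
Hence $O$ has weight at most $9\sqrt{d\eta_a}\le d/4$. The available indices therefore have total weight at least $d/4$.

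For each $i$,
$$\sum_{i'}S_{i'i'}(u_i^\top Su_{i'})^2=(S^2)_{ii}/S_{ii}\le1.$$
So the indices $i'$ with $|u_i^\top Su_{i'}|>1/36$ have total weight at most $36^2$. Greedy selection thus gives at least $d/(4\cdot36^2)$ available indices with $|u_i^\top Su_{i'}|\le1/36$ for $i\ne i'$. Since $d^9=k^{9/8}$, they have at least $k$ subsets of size nine.

For two distinct subsets, the difference of the sums $\sum_{i\in D}u_i$ is a signed sum of $p$ of the $u_i$, where $2\le p\le18$. Its squared $S$-norm is at least $p(1-17/36)\ge1$. By (15), the corresponding candidates for $Y_j$ are at mutual $\Lambda$-distance at least $\kappa_a\sigma_j=\delta_j$. Each earlier $Y_\ell$ therefore excludes at most one subset, which proves the claim.

Since $\|\xi_j\|_S\le9\sigma_j$, (15) and (17) give $\|E_j-Y_j\|_\Lambda\le11\delta_j$. For $\ell<j$, it follows from (18) that
$$\|E_j-E_\ell\|_\Lambda\le\|Y_j-Y_\ell\|_\Lambda+22\delta_j\le45\,\|Y_j-Y_\ell\|_\Lambda.\tag{19}$$

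*Step 3: admissibility and information.* Write $Y_j=W_j+V_j$, where $W_j=\Omega_{a(j)}\xi_j$ has nonnegative entries and $V_j=Z_j-U_{a(j)}\xi_j$. We have $\sigma_j^2\le1/\eta_{a(j)}$ and $\sum_j\sigma_j^2\le2kd$. So (15) and (17) give
$$|V_j|_\infty\le12,\qquad\sum_j|V_j|^2=O(k^{3/2}).$$
Every entry of $\xi_j$ is at most $\sigma_j\sqrt{2k/d}\le\sqrt2\,k^{3/4}\le k$. By the availability rule, each of the two values of $a$ contributes at most $2k$ to a column sum of $W$. Also,
$$\sum_{j,i}W_{ji}\le9\sqrt{2k/d}\,\sum_j\sigma_j\le18k^{3/2}.$$
The mean row $\overline Y$ consequently satisfies
$$|\overline Y|_\infty\le16,\qquad k|\overline Y|^2\le2\sum_j|V_j|^2+8\sum_{j,i}W_{ji}=O(k^{3/2}).$$

Put $G_j=(Y_j-\overline Y)/28$. It is the sum of $W_j/28$, whose entries lie in $[0,k]$, and $(V_j-\overline Y)/28$, whose entries lie in $[-1,1]$. Hence $G$ is admissible, and (19) gives the required comparison of distances. For $0\le x\le k$ and $|v|\le1$, convexity gives $\phi(x+v)\le v^2+x\log(k+2)$. Summing over the entries yields $kJ(G)=O(k^{3/2}\log k)$. $\square$

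### 5.2 The best possible order

**Theorem 2.** *Assume $(\mathscr A_1)$ and $(\mathscr A_2)$, and let the design be balanced. There is an absolute constant $C$ such that, for all $k\ge2$,*
$$2^{-10}\,\frac{\log k}{\sqrt k}\le\mathrm{eff}(\mathscr L)\le\mathrm{eff}(\mathscr M)\le C\,\frac{\log k}{\sqrt k}.$$

*Proof.* For the upper bound we may assume $k\ge k_0$, since efficiencies are at most $1$. Take $H=E/2000$. Then $J(H)\ge k'M/(3\cdot2000^2k)$, which is of order $k$. Given $\Lambda\ne0$, the matrix $G$ of Lemma 5 satisfies (6) for every pair with $\|E_j-E_\ell\|_\Lambda>0$.

To handle the remaining pairs, choose $i$ with $\Lambda_{ii}>0$. Let $G^*$ have rows $c_je_i$, where the $c_j\in[-1,1]$ are distinct and sum to zero. For each pair, the $\Lambda$-distance between the rows of $(1-\varepsilon)G+\varepsilon G^*$ vanishes for at most one $\varepsilon$. So this matrix satisfies (6) for a suitable small $\varepsilon>0$. By convexity, its value of $J$ is at most $J(G)+1$. Lemma 3 gives the upper bound.

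For the lower bound, we return to the finite setting of Section 3.1. Put $\iota_j=\int\phi(h_j)\,d\mu$ and relabel the samples so that $\iota_1\ge\dots\ge\iota_k$. Fix $r$ with $\iota_r>0$, and define
$$\psi_j=\frac{\iota_r}{\iota_j}\,\frac{\phi(h_j)}{h_j}\quad(j\le r),\qquad\psi_j=0\quad(j>r),$$
with $\phi(0)/0=0$. For $j\le r$ we have $\int h_j\psi_j\,d\mu=\iota_r$, and $\Sigma_{jj}\le\iota_r$ because $\phi(t)\le t^2$. Moreover $\psi_j^2\le1+3\sqrt{1+h_j}$, since $\log^2p\le3\sqrt p$ for $p\ge1$. As $\sum_j(1+h_j)=k$,
$$|\psi|^2\le r+3\sqrt{rk}\le R^2,\qquad R:=2(rk)^{1/4}.$$

Apply Lemma 2 with $\tau=\iota_r$, $t=R$ and $u=r\iota_r/(16R)$. Write $v_{[r]}$ for the sum of the $r$ largest $v_j$. By (4) and (5),
$$v_{[r]}(\mathbf P)\ge\frac{r\iota_r}{\sqrt2},\qquad v_{[r]}(\mathbf Q)\le Ru+\sqrt{r\tau Ru}=\frac{5r\iota_r}{16}$$
whenever $\overline{\mathbb Q}=\mu$ and $kI(\mathbf Q)\le u\phi(R)/R$.

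The triangle inequality gives
$$kv_j\le\sum_{\ell\ne j}\Gamma_{j\ell}^{1/2}\le kv_j+\sum_\ell v_\ell.$$
Since $r\sum_\ell v_\ell\le kv_{[r]}$, the population version $L_r$ of $\widehat L_r$ lies between $kv_{[r]}$ and $2kv_{[r]}$. As $5/8<1/\sqrt2$, we obtain $L_r(\mathbf Q)<L_r(\mathbf P)$. Lemma 1 and the bound $\phi(R)/R\ge\frac18\log k$ give
$$k\gamma_{\mathscr L}(\mathbf P)\ge\frac{u\phi(R)}R\ge\frac{r^{3/4}\iota_r\log k}{256\,k^{1/4}}.$$
The resulting bound on $\iota_r$ is trivially true when $\iota_r=0$. Summing over $r$ and using $\sum_{r\le k}r^{-3/4}\le4k^{1/4}$, we conclude that
$$I(\mathbf P)=\frac1k\sum_r\iota_r\le\frac{1024\sqrt k}{\log k}\,\gamma_{\mathscr L}(\mathbf P).\qquad\square$$

**Remark 3.** The index $r$ need not be tuned: running the $k$ permutation tests based on $\widehat L_1,\dots,\widehat L_k$, each at level $\alpha/k$, does not change the exponent. Thus, with only the kernel tuned in both cases, these tests improve the worst-case efficiency of the balanced GMMD test by a factor of order $\sqrt k$. No test in $\mathscr M$ gains a larger order. The constants in Theorem 2 are far apart, and we do not determine the sharp one.

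**Remark 4.** The lower bounds on the efficiency use kernels that depend on the alternative, so they establish sharpness without providing an adaptive test. The upper bounds use finitely supported alternatives and require a valid level at discrete null distributions, as permutation tests have. They do not cover a separate kernel for each pair, or kernels and critical values computed from the labelled samples. In particular, they do not cover the subsampling calibration suggested by Balogoun et al (2018).
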